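# The price of independent slabs in Bayesian sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike and slab priors for sparse principal component analysis usually draw the nonzero rows of the loadings matrix independently from one slab distribution. We determine what this independence costs when the spikes are large. Consider $n$ observations, $s\gtrsim\sqrt n$ active variables, known noise variance, a fixed rank $r\ge2$, and a prior on the support size with sufficiently fast geometric decay. We prove that for *every* slab there are well-conditioned loadings at which the posterior has relative spectral error at least of order $\min(1,s/n)$. The spikes can be arbitrarily large, and the slab may be singular and may depend on the dimensions and the signal level. Hence no such posterior is uniformly consistent unless $s=o(n)$.

The bound is sharp for sufficiently large spikes of at most polynomial size. For such spikes the extra error disappears in rank one under a log-uniform slab. It disappears in every fixed rank if the rows share a general linear expansion matrix. Finally, when $s\ge n$ and the spikes dominate $p/n$, where $p$ is the number of variables, a suitably tuned PX-CAVI algorithm attains the near-minimax rate that these posteriors miss.

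## 1 Introduction

Sparse principal component analysis (SPCA) estimates a few leading directions of variation among $p$ variables, on the premise that only $s$ variables take part in them. In applications $s$ is small relative to $p$, but often not relative to the sample size $n$. The lung cancer analysis of Ning and Ning (2021), for example, has 56 subjects and selects 1183 of 5000 genes. Estimation remains possible in this situation if the spikes are large. With spikes of size $\lambda$, the covariance matrix can be estimated with relative error of order
$$\sqrt{\frac{s\log p}{n\lambda}}+\frac1{\sqrt n}.\tag{1.1}$$

The standard Bayesian construction chooses a support and then draws the active rows independently from a slab. In the normal means model, a suitable slab makes this construction rate optimal (Johnstone and Silverman, 2004; Castillo and van der Vaart, 2012). For SPCA and sparse factor models, contraction rates under various priors were obtained by Pati et al. (2014), Gao and Zhou (2015), Xie et al. (2022), Ning and Ning (2021), and Ohn, Lin and Kim (2023). These give a vanishing relative error only if $s\log p\ll n$. Ning and Ning allow a family of slabs and compare two of them numerically. We ask what the best slab can do.

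The closest earlier work is that of Ma and Liu (2022). They found that posterior loadings become inflated when $s\ge n$, and proved this, conditionally on the sparsity pattern, in the limit of increasingly diffuse slabs. Their remedy changes the distribution of the factors. This leaves open whether a better scaled, heavier tailed, or otherwise well designed slab would work in the original model.

We show that none does. For $r\ge2$, every slab has worst-case relative error at least of order $\min(1,s/n)$ (Theorem 4.1). For strong signals this is exactly the best rate that independent slabs can achieve (Corollary 4.3), so they miss (1.1) as soon as $s\gg\sqrt n$. Rank one is an exception: there a log-uniform slab attains (1.1).

The cause is parameter expansion. For a fixed invertible matrix $A$, the data distributions under loadings $\theta$ and $\theta A$ are within Kullback–Leibler divergence $O(n)$, whatever the value of $s$. An accurate posterior therefore needs a prior that is nearly invariant under $\theta\mapsto\theta A$, up to rotation. With independent rows, the slab itself must be nearly invariant. In rank one the measure $dx/|x|$ is invariant. In higher rank we prove a quantitative obstruction, related in spirit to the absence of an invariant probability measure on projective space (Furstenberg, 1963). The main difficulties are that the rotation can change from one configuration to another, and that a slab can put vastly different masses near different subspaces.

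Ning and Ning use an orthogonal expansion matrix in their prior, and a second, non-orthogonal expansion to speed up their PX-CAVI algorithm. Placing a non-orthogonal expansion in the prior restores the rate (1.1) (Theorem 4.2). Expanded priors for factor models are due to Ghosh and Dunson (2009), and the use of Haar measure for the expansion to Liu and Wu (1999). We also show that PX-CAVI itself attains (1.1) when $s\ge n$ and $p=o(n\lambda)$ (Theorem 4.4).

Section 2 gives the model and priors, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Model and priors

### 2.1 The spiked covariance model

We observe the $p\times n$ matrix
$$X=\theta W'+E,$$
where $\theta$ is $p\times r$, and $W$ ($n\times r$) and $E$ ($p\times n$) have independent standard normal entries. The columns of $X$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma=I+\theta\theta'$. We write $P_\theta$ for the law of $X$. The rank $r$ is fixed and known.

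Let $\theta_j$ be the $j$th row of $\theta$. The spikes $\lambda_1(\theta)\ge\dots\ge\lambda_r(\theta)$ are the eigenvalues of $\theta'\theta$. With $\|\cdot\|$ the spectral norm, the loss at the true value $\theta^\star$ is
$$d(\theta,\theta^\star)=\|\Sigma-\Sigma^\star\|/\lambda_r(\theta^\star).$$
Both the likelihood and the loss depend on $\theta$ only through $\theta\theta'$, so we do not constrain the columns to be orthogonal.

### 2.2 The spike and slab prior

An *independent slab prior* is generated as follows. Draw a size $k$ from a distribution $\pi$ on $\{0,\dots,p\}$, and then a uniformly distributed set $S$ of that size. Independently draw $\beta_1,\dots,\beta_p$ i.i.d. from a probability measure $G$ on $\mathbb R^r$, and put
$$\theta_j=\beta_j\,1\{j\in S\}.\tag{2.1}$$
No condition is placed on $G$. It can have any tails, be discrete, or put mass on coordinate subspaces. For fixed rank, the subset selection prior of Ning and Ning has this form, with $G$ their slab averaged over rotations.

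The upper bounds use three priors, which depend on a constant $b\ge1$. Put $B=b+3$.

* **(N)** Prior (2.1) with $G=\mathcal N(0,p^bI_r)$.
* **(L)** For $r=1$, prior (2.1) with slab density proportional to $1/|x|$ on $p^{-B}\le|x|\le p^B$.
* **(X)** The expanded prior $\theta_j=\beta_jA\,1\{j\in S\}$, with $\beta_j$ i.i.d. $\mathcal N(0,I_r)$. The shared matrix $A$ is drawn independently from Haar measure on $GL(r)$, restricted to singular values in $[p^{-B},p^B]$ and normalized.

Priors (N) and (L) have independent slabs. Prior (X) does not.

## 3 Variational inference

The PX-CAVI algorithm of Ning and Ning maintains a distribution $\prod_j[z_j\mathcal N(\mu_j,M)+(1-z_j)\delta_0]$ for the rows of $\theta$. Let $\bar\theta$ be its mean, with rows $z_j\mu_j$. We use the standard normal slab and prior inclusion odds $p^{-3}$. One sweep has three steps.

1. **Scores.** Compute
$$\Psi=\sum_jz_j(\mu_j'\mu_j+M),\quad V=(I+\Psi)^{-1},\quad \Omega=X'\bar\theta V,\quad H=\Omega'\Omega+nV.$$
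2. **Rows.** With $\widetilde M=(H+I)^{-1}$ and $\tilde u_j=X_j\Omega\widetilde M$, set
$$\operatorname{logit}z_j=-3\log p+\tfrac12\log\det\widetilde M+\tfrac12\tilde u_j\widetilde M^{-1}\tilde u_j'.$$
3. **Expansion.** With $D=H/n$, set $\mu_j=\tilde u_jD^{1/2}$ and $M=D^{1/2}\widetilde MD^{1/2}$.

This is their sweep with known noise variance, up to an additive constant in the logit and a final rotation. As in Ročková and George (2016), step 3 is applied although the prior is not invariant under it. We start from ordinary PCA: $z_j=1$, $M=0$, and $\mu\mu'$ equal to the best rank $r$ approximation of $XX'/n$.

## 4 Asymptotic properties

We write $\lesssim$ for inequality up to a constant, $|\cdot|$ for the Euclidean norm, and $\sigma_r(\cdot)$ for the $r$th singular value. Put
$$\delta_n=\min(1,s/n).$$

### 4.1 A lower bound for every slab

**Assumption 1 (Support prior).** One of the following holds.

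(a) $p^{-a}\le\pi(k)/\pi(k-1)\le q$ for $1\le k\le p$.

(b) $p=s$ and $\pi(p)=1$.

Case (a) is the usual complexity prior. Ning and Ning take $q$ of the order of a negative power of $p$. Case (b) covers every prior with i.i.d. rows in the model without sparsity.

For $\kappa\ge1$, let $\Theta(s,\lambda,\kappa)$ be the set of $\theta$ with at most $s$ nonzero rows such that
$$\lambda\le\lambda_r(\theta)\le\kappa\lambda/\delta_n^2,\qquad \lambda_1(\theta)\le\kappa\lambda_r(\theta).$$

**Theorem 4.1.** *Let $r\ge2$. There are positive constants $c_0,C_0,\kappa$, depending only on $r$ and $a$, with the following property. Suppose that*
$$n\ge C_0,\qquad C_0\sqrt n\le s\le p,\qquad \lambda\ge(1+s/n)\log p,$$
*and that Assumption 1 holds, with $q\le c_0\delta_n$ in case (a). Then for every probability measure $G$ on $\mathbb R^r$ there is $\theta^\star\in\Theta(s,\lambda,\kappa)$ at which the posterior under (2.1) satisfies*
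$$\mathbb E_{\theta^\star}\Pi\big(d(\theta,\theta^\star)>c_0\delta_n\mid X\big)\ge\tfrac12 .$$

The slab is chosen after $n,p,s$ and $\lambda$. When $s\ge n$, it can thus use knowledge of every spike up to a constant factor. Increasing $\lambda$ makes estimation easier but leaves the bound unchanged. The term $s/n$ is not visible in earlier analyses because it is smaller than $\sqrt{s\log p/n}$ when $s\le n$.

### 4.2 Contraction rates of the posterior

**Assumption 2 (True loadings).** As $n\to\infty$, the matrix $\theta^\star$ has at most $s$ nonzero rows. For fixed $\kappa$ and $b$,
$$\lambda_r(\theta^\star)\to\infty,\quad \lambda_1(\theta^\star)\le\kappa\lambda_r(\theta^\star),\quad n\lambda_1(\theta^\star)\le p^b,\quad \epsilon_n^2:=\frac{s\log p}{n\lambda_r(\theta^\star)}\to0.$$

This assumption does not restrict $s/n$. We say that the posterior contracts at rate $\eta_n$ if $\mathbb E_{\theta^\star}\Pi(d(\theta,\theta^\star)>M_n\eta_n\mid X)\to0$ for every $M_n\to\infty$.

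**Theorem 4.2.** *Let Assumption 1(a) hold with $q=p^{-2}$, and let Assumption 2 hold.*

1. *Under (N), if $s\le cn$ for a sufficiently small constant $c$, the posterior contracts at rate $\epsilon_n+n^{-1/2}+s/n$.*
2. *Under (L) with $r=1$, and under (X) with any fixed $r$, it contracts at rate $\epsilon_n+n^{-1/2}$.*

For comparison, consider $s$-sparse loadings with spikes at most $\lambda$, where $\lambda\ge1$. Cai, Ma and Wu (2015, Theorem 4) prove that the minimax value of $\mathbb E\|\widehat\Sigma-\Sigma\|^2/\lambda^2$ is at least of order
$$\min\Big\{1,\ \frac{s\log(ep/s)}{n\lambda}+\frac rn\Big\}.$$
Part 2 has this form, with $\log p$ in place of $\log(ep/s)$. Hence neither the condition $r\ge2$ nor the independence of the slab draws can be removed from Theorem 4.1.

**Corollary 4.3.** *Let $r\ge2$ and $n\to\infty$. Assume the conditions of Theorem 4.1, in case (a) with $q=p^{-2}$. Suppose also that $s\log p/(n\lambda)=o(\delta_n^2)$ and $\kappa^2n\lambda/\delta_n^2\le p^b$. Then the best contraction rate attainable by an independent slab prior, uniformly over $\Theta(s,\lambda,\kappa)$, is $\min(1,s/n)$. In particular, uniform consistency is attainable if and only if $s=o(n)$.*

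*Proof.* The lower bound is Theorem 4.1. If $s\le cn$, use (N). Theorem 4.2 applies to every sequence of true values in the class, and so holds uniformly. If $s>cn$, the slab $G=\delta_0$ has loss at most $\kappa$. ∎

### 4.3 Accuracy of PX-CAVI

**Theorem 4.4.** *Let Assumption 2 hold, with $s\ge n$ and $p=o(n\lambda_r(\theta^\star))$. The mean $\bar\theta^{(t)}$ after $t$ sweeps of the algorithm in Section 3 satisfies*
$$\sup_{t\ge2}d(\bar\theta^{(t)},\theta^\star)=O_P(\epsilon_n+n^{-1/2}).$$

The prior supplied to this algorithm satisfies Assumption 1(a). For $r\ge2$, the algorithm is therefore uniformly consistent on classes where the posterior it was designed to approximate is not.

## 5 Conclusion and discussion

In rank two and higher, drawing the active rows independently costs a relative error of order $\min(1,s/n)$, and no choice of slab removes this cost. One shared $r\times r$ expansion matrix does remove it.

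The lower bound is a worst-case statement, with known rank and noise variance. It does not cover slabs with shared random hyperparameters, and prior (X) shows that it cannot cover all of them. For $p>s$, it also does not cover continuous shrinkage priors without exact zeros. It would be useful to know how little dependence between the rows suffices to attain (1.1).

## Appendix A: Proof of Theorem 4.1

Lemma A.1 shows that no measure on $\mathbb R^r$ has two particular properties. Lemmas A.2 and A.3 show that the slab of an accurate posterior would have both. Constants $c,C$ depend only on $r$. Standard facts used below are collected in Appendix D.

### A.1 A geometric obstruction

Put $\omega=1/(4\sqrt r)$ and $\mathbb A_t=\{x:t/2\le|x|\le2t\}$. For a probability measure $\nu$ on $\mathbb R^r$, define
$$m_l(t)=\inf_{\dim V=l-1}\nu\{x\in\mathbb A_t:\operatorname{dist}(x,V)\ge\omega t\},\qquad l=1,\dots,r,$$
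where $V$ ranges over linear subspaces. Then $\nu(\mathbb A_t)=m_1(t)\ge\dots\ge m_r(t)$.

Call unit vectors $u_1,\dots,u_r$ a *frame* if their matrix has singular values in $[1/2,3/2]$. Among any $l$ vectors of a frame, one is at distance at least $2\omega$ from a given subspace $V$ of dimension $l-1$. Indeed, some combination of them with a unit coefficient vector is orthogonal to $V$. Its length is at least $1/2$, and at most $\sqrt r$ times the largest distance. Consequently,
$$F_k\subset\operatorname{Ball}(tu_k,\omega t)\text{ for all }k\quad\Longrightarrow\quad\text{the $l$th largest }\nu(F_k)\text{ is at most }m_l(t).\tag{A.1}$$

Given $L>1$ and $\xi>0$, consider the following data:

* weights $w_1\ge\dots\ge w_r\ge1/L$ with sum 1 and each $sw_l$ an integer;
* a matrix $A$ with singular values in $[1/L,L]$;
* Borel sets $B_1,\dots,B_r$ such that every matrix whose $l$th row lies in $B_l$, for each $l$, has singular values in $[1/L,L]$.

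For orthogonal $O$, let $B_l^O$ be the closed $L^{-3}$-neighborhood of $B_lAO$. Call $\nu$ *$(L,\xi)$-movable* if for all such data there is an orthogonal $O$ with
$$\sum_lw_l\log\big(\nu(B_l^O)\vee\xi\big)\ge\sum_lw_l\log\nu(B_l)-10.\tag{A.2}$$

**Lemma A.1.** *For $r\ge2$ there is $L=L(r)$ such that, for $s\ge L$, no $(L,\xi)$-movable measure satisfies $m_r(t)\ge L\xi$ for all $t\in[1/L,1]$.*

*Proof.* Suppose $\nu$ has both properties. We choose $\alpha$ small in terms of $r$, and then $L$ large in terms of $\alpha$. The constants $c,C$ depend on neither. For a unit vector $u$, define the *needle*
$$N(u,\eta)=\{yu+z:\ |y-1|\le\omega/2,\ |z|\le\eta\}.$$

*A construction.* Take radii $t_1,\dots,t_r\in\{1,\alpha,\alpha^2\}$, with minimum $t_*$. We choose points $x_l\in\mathbb A_{t_l}$ successively, with $x_l$ at distance at least $\omega t_l$ from the span of its predecessors. For any such choices, the matrix with rows $x_l/t_l$ has determinant at least $\omega^r$ in absolute value. Its smallest singular value is therefore at least some $\sigma=\sigma(r)\in(0,1]$.

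Let $B_l$ be the ball of radius $\omega\sigma t_*/2$ about $x_l$. Covering the set of permitted points by such balls, we can choose $x_l$ so that
$$\nu(B_l)\ge c\,(t_*/t_l)^r\,m_l(t_l).\tag{A.3}$$

Given a frame, define $A$ by $x_lA=u_l$. If $z=\sum_lz_lx_l/t_l$, then
$$\Big(\sum_lz_l^2\Big)^{1/2}\le|z|/\sigma,\qquad zA=\sum_l(z_l/t_l)u_l.\tag{A.4}$$
Hence $B_lA\subset\operatorname{Ball}(u_l,3\omega/4)$. If $t_l=t_*$ and all other radii equal 1, then also $B_lA\subset N(u_l,t_*)$.

For large $L$ we may apply (A.2) to these sets and the matrix $tA$, where $t\in\{1,\alpha,\alpha^2\}$. Put
$$a_l=\nu(B_l^O)\vee\xi,\qquad D_k=\sum_{l\le k}\log\frac{m_l(t)}{a_l}.$$
By (A.1) and $\xi\le m_r(t)$, every $D_k$ is nonnegative. Summation by parts, with $w_{r+1}=0$, gives
$$0\le\sum_k(w_k-w_{k+1})D_k\le10+\sum_lw_l\log\frac{m_l(t)}{\nu(B_l)}.\tag{A.5}$$
In each application we round $w_2,\dots,w_r$ down to multiples of $1/s$ and give the remainder to $w_1$.

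*Step 1: the masses are comparable across scales.* Take all radii equal to $t'$. By (A.3), (A.5), and the same inequalities with $t$ and $t'$ exchanged,
$$\Big|\sum_lw_l\log\frac{m_l(t)}{m_l(t')}\Big|\le C.$$
Use the $r$ weight vectors proportional to $(2,\dots,2,1,\dots,1)$, with $0,\dots,r-1$ twos. They are linearly independent, and remain so uniformly after rounding. Thus
$$c\,m_l\le m_l(t)\le C\,m_l\quad\text{for }t\in\{\alpha,\alpha^2\},\qquad\text{where }m_l:=m_l(1).$$

*Step 2: some thin needle is heavy.* Take $t_1=\alpha^2$, all other radii 1, $t=1$, and the standard frame. Let $w_2=\dots=w_r=1/\log(1/\alpha)$. The right side of (A.5) is at most $C$, and $w_1-w_2\ge1/2$. So $D_1\le C$, that is, $a_1\ge cm_1$. This exceeds $\xi$ for large $L$. Therefore, for some unit vector $u$,
$$\nu(N(u,2\alpha^2))\ge cm_1.$$

*Step 3: heavy needles occur at every angle.* Repeat the construction, now starting from $x_1=u$ and $B_1=N(u,2\alpha^2)$. Take $t_2=\alpha$, all other radii 1, and $t=1$. For $\phi\in[\pi/3,\pi/2]$, use the frame with $u_2=e_1\cos\phi+e_2\sin\phi$ and $u_l=e_l$ otherwise.

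By (A.4), $B_1A\subset N(u_1,3\alpha/\sigma)$. Put $\eta=4\alpha/\sigma$, which is at most $\omega/2$ for small $\alpha$. Then $B_l^O\subset N(u_lO,\eta)$ for $l=1,2$, and (A.5) remains valid.

Take $w_2=1/3$ and $w_l=1/\log(1/\alpha)$ for $l\ge3$. The right side of (A.5) is again at most $C$. Both $w_1-w_2$ and $w_2-w_3$ are at least $1/4$, so $0\le D_1,D_2\le C$. We obtain unit vectors $v_\phi,\tilde v_\phi$ at angle $\phi$ with
$$\nu(N(v_\phi,\eta))\ge c_1m_1,\qquad \nu(N(\tilde v_\phi,\eta))\ge c_1m_2,\tag{A.6}$$
where $c_1>0$ depends only on $r$.

*Step 4: counting.* These needles lie in $\mathbb A_1$, and two of them are disjoint if their axes make an angle of at least $5\eta$. Thus a $5\eta$-separated family of the $v_\phi$ has at most $1/c_1$ members.

We bound such a family of the $\tilde v_\phi$ in two cases. If $m_2\ge c_1m_1/2$, it has at most $2/c_1^2$ members. Otherwise, choose a line $V$ such that
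$$F=\{x\in\mathbb A_1:\operatorname{dist}(x,V)\ge\omega\}\quad\text{has}\quad\nu(F)\le2m_2<c_1m_1.$$
By (A.6), $N(v_\phi,\eta)$ is not contained in $F$, so $\operatorname{dist}(v_\phi,V)<2\omega$. The frame property gives $\operatorname{dist}(\tilde v_\phi,V)\ge2\omega$. Hence $N(\tilde v_\phi,\eta)\subset F$, and the family has at most $2/c_1$ members.

All the $v_\phi$ and $\tilde v_\phi$ therefore lie in at most $C$ spherical caps of radius $5\eta$. The angles between them lie in at most $C^2$ intervals of length $20\eta$. For small $\alpha$, these cannot cover $[\pi/3,\pi/2]$. ∎

### A.2 Consequences of an accurate posterior

Write $\Theta=\Theta(s,\lambda,\kappa)$, $\delta=c_0\delta_n$, and $\mathcal U(\theta^\star)=\{\theta:d(\theta,\theta^\star)\le\delta\}$. Suppose that
$$\mathbb E_{\theta^\star}\Pi(\mathcal U(\theta^\star)\mid X)\ge1/2\qquad\text{for all }\theta^\star\in\Theta.\tag{A.7}$$
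In case (b), replace $G$ by its conditional law on $\{|x|^2\le2\kappa^2\lambda/\delta_n^2\}$. This conditions the prior on a set containing every $\mathcal U(\theta^\star)$, so (A.7) is preserved.

Take $L$ from Lemma A.1 and define
$$T=\lceil K_0/\delta_n\rceil,\qquad \rho^2=K_1T^2\lambda/s,\qquad \Lambda=n\rho^2/T^2=K_1n\lambda/s.$$
Let $\nu$ be the law of $\beta_1/\rho$.

We choose $K_0,K_1,\kappa,1/c_0,C_0$ in this order, each large in terms of its predecessors. Constants $c_L,C_L$ depend only on $r,a,L$. The hypotheses give
$$\Lambda\ge K_1\log p,\qquad s\Lambda\ge K_1(n+s),\qquad n/T\le s/K_0,\qquad T\le2K_0s/C_0.\tag{A.8}$$
Moreover $T\delta$, and $Tq$ in case (a), are at most $2K_0c_0$.

**Lemma A.2.** *Under (A.7), $\nu$ is $(L,\xi)$-movable with $\xi=e^{-c_L\Lambda}$.*

*Proof.* Fix data as in (A.2), with all $\nu(B_l)>0$. By polar decomposition we may take $A$ positive definite. We will carry out the map $\theta\mapsto\theta A$ in $T$ small steps, each a draw from the posterior.

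*Step 1: the support prior.* Let $S_0=\{1,\dots,s\}$, and let $\Pi_0$ be the prior law of the first $s$ rows. In case (a), for $J\subset S_0$,
$$\frac{\Pi(S\cap S_0=J)}{\Pi(S=J)}\le\sum_{k\ge0}\binom{|J|+k}{k}q^k\le\Delta:=(1-q)^{-s-1}.$$
Given the first $s$ rows, all other rows therefore vanish with probability at least $1/\Delta$. Deleting one index from a support multiplies its prior probability by at most $p^{a+1}$, so
$$\Pi(S\cap S_0=J)\le\Delta\,p^{(a+1)(s-|J|)}\,\Pi(S\supset S_0).\tag{A.9}$$
In case (b) both conclusions hold with $\Delta=1$. In either case $\Delta^{T+1}\le e^s$.

Split $S_0$ into blocks $S_l$ of sizes $sw_l$. Let $\mathcal T$ be the event that $\theta_j\in\rho B_l$ for all $l$ and all $j\in S_l$. Then
$$\Pi_0(\mathcal T)=\Pi(S\supset S_0)\prod_l\nu(B_l)^{sw_l}.\tag{A.10}$$
A matrix in $\mathcal T$ contains at least $s/L$ disjoint sets of $r$ rows, one row from each block. Its singular values therefore lie in $[c_L\rho\sqrt s,C_L\rho\sqrt s]$.

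*Step 2: two chains.* The *reference chain* starts from $\theta^0\sim\Pi_0$. At step $i$, complete $\theta^{i-1}$ to a $p\times r$ matrix using the conditional prior. Generate data from it, with standard normal scores $W_i$. Then draw loadings and scores $(\tilde\theta^i,\widetilde W_i)$ from their joint posterior, and let $\theta^i$ be the first $s$ rows of $\tilde\theta^i$. The first $s$ rows of the data have two representations:
$$\theta^{i-1}W_i'+E_i=\theta^i\widetilde W_i'+\widetilde E_i.\tag{A.11}$$
This chain is stationary, and the posterior draw and the data have the joint law specified by the Bayesian model. So $\widetilde E_i$ is standard Gaussian and independent of $(\theta^i,\widetilde W_i)$. By the Markov property, it is also independent of $(\theta^T,\widetilde W_i)$.

Set $O_0=I$. Choose orthogonal $O_i$ measurably so that $\vartheta^i=\theta^iO_i$ is as close as possible to $\vartheta^{i-1}A^{1/T}$ in Frobenius norm.

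The *driven chain* differs in three ways. It starts from $\Pi_0(\cdot\mid\mathcal T)$. It completes each matrix by zeros. It draws the rows of $W_i$ with covariance $O_{i-1}A^{2/T}O_{i-1}'$. Its data at step $i$ thus come from the true value $\vartheta^{i-1}A^{1/T}$, padded by zeros.

Let $f_i$ be the ratio of the driven and standard densities of $W_i$. The density of the driven chain with respect to the reference chain is at most
$$\Delta^T\,\Pi_0(\mathcal T)^{-1}\prod_{i=1}^Tf_i.\tag{A.12}$$

*Step 3: an event for the driven chain.* Let $Q_i$ and $\widetilde Q_i$ be the orthogonal projections onto the column spaces of $W_i$ and $\widetilde W_i$. Let $\mathcal G$ be the event that $\theta^0\in\mathcal T$ and that, at every step,
$$\tilde\theta^i\in\mathcal U(\vartheta^{i-1}A^{1/T}),\tag{A.13}$$
$$\log f_i\le C_L(n/T^2+1),\quad \sigma_r(W_i)\ge\tfrac14\sqrt n,\quad \|E_i\|\le C\sqrt{n+s},\quad \max_j|(E_i)_jQ_i|^2\le C\log p.\tag{A.14}$$
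Given the past, each bound in (A.14) has driven probability at least $0.95$. For the first, use Markov's inequality and $\mathbb E(\log f_i)_+\le1+\mathbb E\log f_i\le1+C_Ln/T^2$.

As long as (A.13) holds, Lemma D.1 and induction give
$$\|\vartheta^i-\vartheta^{i-1}A^{1/T}\|\le C_L\delta\rho\sqrt s,\qquad \|\vartheta^i-\theta^0A^{i/T}\|\le C_LT\delta\rho\sqrt s.\tag{A.15}$$
Since $T\delta$ is small, all these matrices have singular values in $[c_L\rho\sqrt s,C_L\rho\sqrt s]$. As $\rho^2s=K_1T^2\lambda$, the next true value belongs to $\Theta$. By (A.7), each step succeeds with conditional probability at least $1/4$. Hence (A.12) yields
$$4^{-T}\le\Delta^Te^{C_L(n/T+T)}\,\Pi_0(\mathcal T)^{-1}\,\mathbb P_{\rm ref}(\mathcal G).\tag{A.16}$$

*Step 4: misplaced rows require large noise.* Fix a small constant $\zeta=\zeta(L)$. Work on $\mathcal G$, and suppose also that
$$\|\widetilde E_i\|\le\zeta\sqrt{s\Lambda}\quad\text{for all }i.\tag{A.17}$$
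By (A.8), the same bound holds for $E_i$. Multiplying (A.11) on the right by $W_i(W_i'W_i)^{-1}O_{i-1}$ gives
$$\vartheta^{i-1}=\vartheta^iH_i+R_i,\qquad R_i=(\widetilde E_i-E_i)W_i(W_i'W_i)^{-1}O_{i-1},$$
for an $r\times r$ matrix $H_i$. Here $\|R_i\|\le8\zeta\rho\sqrt s/T$. Comparison with (A.15) shows that
$$\|H_i-A^{-1/T}\|\le C_L(\delta+\zeta/T).$$
Products of consecutive $H_i$ thus have norm at most $2L$, and $(H_T\cdots H_1)^{-1}$ is within $C_L(T\delta+\zeta)$ of $A$. Since $\theta^0=\vartheta^TH_T\cdots H_1+\sum_iR_iH_{i-1}\cdots H_1$, every row satisfies
$$|\vartheta^T_j-\theta^0_jA|\le C_L(T\delta+\zeta)\rho+C_L\sum_i|(R_i)_j|.\tag{A.18}$$

Let $\mathcal O$ be a sufficiently fine net of the orthogonal group, of size $C_L$. For $O\in\mathcal O$, define the set of misplaced rows
$$F(O)=\bigcup_l\{j\in S_l:\theta^T_j/\rho\notin B_l^O\}.$$
It depends on the chain only through $\theta^T$. Take $O$ nearest to $O_T'$, and write $F=F(O)$ and $k=|F|$. By (A.18), $\sum_i|(R_i)_j|\ge c_L\rho$ for $j\in F$. Minkowski's inequality then gives an $i$ with
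$$\sqrt n\,\|(R_i)_F\|_{\rm F}\ge c_L\sqrt{k\Lambda},\tag{A.19}$$
where $(R_i)_F$ consists of the rows in $F$ and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Next, (A.11) implies $\theta^{i-1}W_i'(I-\widetilde Q_i)=(\widetilde E_i-E_i)(I-\widetilde Q_i)$. Therefore $\|(I-\widetilde Q_i)Q_i\|\le C_L\zeta/T\le1/T$. Together with (A.14), this gives
$$\sqrt n\,\|(R_i)_F\|_{\rm F}\le C\sqrt{k\log p}+4Y_i(O),$$
where
$$Y_i(O)=\|(\widetilde E_i)_F\widetilde Q_i\|_{\rm F}+\frac{\sqrt r}{T}\|(\widetilde E_i)_F\|.$$
By (A.8) and (A.19), $Y_i(O)\ge c_L\sqrt{k\Lambda}$. So on $\mathcal G$, either (A.17) fails or this last inequality holds for some $i$ and $O$.

*Step 5: the reference probability.* Fix $i$ and $O$, and condition on $(\theta^T,\widetilde W_i)$. The variable $Y_i(O)$ is a $2\sqrt r$-Lipschitz function of a standard Gaussian matrix, with mean at most $\sqrt r(2\sqrt k+\sqrt n/T)$. Gaussian concentration gives
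$$\mathbb P_{\rm ref}\big(Y_i(O)\ge c_L\sqrt{k\Lambda}\mid\theta^T\big)\le e^{2s-c_L'k\Lambda}.$$
By (A.8), the conditional probability that (A.17) fails at step $i$ is at most $e^{-\zeta^2s\Lambda/8}$. This obeys the same bound because $k\le s$. Thus
$$\mathbb P_{\rm ref}(\mathcal G)\le2Te^{2s}\sum_{O\in\mathcal O}\mathbb E_{\Pi_0}e^{-c_L'\Lambda|F(O)|}.$$

Zero rows are misplaced, since $0\notin B_l^O$. Summing over supports with (A.9), each expectation is at most
$$\Delta\,\Pi(S\supset S_0)\prod_l\big(\nu(B_l^O)+(1+p^{a+1})e^{-c_L'\Lambda}\big)^{sw_l}.$$
The added term is at most $\xi=e^{-c_L'\Lambda/2}$. Insert this bound and (A.10) into (A.16). The factor $\Pi(S\supset S_0)$ cancels. By (A.8), $2T|\mathcal O|4^Te^{C_L(n/T+T)}\le e^{3s}$, so
$$\prod_l\nu(B_l)^{sw_l}\le e^{6s}\max_{O\in\mathcal O}\prod_l\big(\nu(B_l^O)+\xi\big)^{sw_l}.$$
This implies (A.2). ∎

**Lemma A.3.** *Under (A.7), $m_r(t)\ge e^{-C\Lambda/K_1}$ for $t\in[1/L,1]$.*

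*Proof.* Split the first $s$ rows into $r$ blocks whose sizes differ by at most one. Let $\theta^\circ$ have rows $e_l$ on block $l$, and zero rows elsewhere. Put $y_0^2=\lambda/\lfloor s/r\rfloor$. Then $y\theta^\circ\in\Theta$ for $y_0\le y\le\rho$, and $y_0\le\rho/L$.

We first bound the prior mass near $y_0\theta^\circ$. For every $\theta$, the inequality $\Sigma^{-1}\preceq I$ gives
$$KL(P_{y_0\theta^\circ},P_\theta)\le\frac n2\big(\|y_0\theta^\circ\|_{\rm F}^2+r\log(1+\|\theta\|^2)\big).$$
This is at most $Cn\lambda$ on a set of prior probability at least $1/2$. In case (a), take the set $\{0\}$. In case (b), use the truncation of $G$, together with $\kappa\le s$, $\delta_n^{-1}\le s$ and $\log s\le\lambda$. Lemma D.2 gives $\Pi(\mathcal U(y_0\theta^\circ))\ge e^{-Cn\lambda}$.

Now let $1\le g\le2$ and $\theta\in\mathcal U(y\theta^\circ)$. Represent $P_{gy\theta^\circ}$ using loadings $y\theta^\circ$ and scores of variance $g^2$. Comparing the joint laws of scores and data, and using Lemma D.1, we get
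$$KL(P_{gy\theta^\circ},P_\theta)\le Cn\big(1+\min_O\|\theta O-y\theta^\circ\|_{\rm F}^2\big)\le Cn(1+\delta^2y^2s).$$
Apply Lemma D.2 repeatedly, doubling $y$ until it reaches $t\rho$. There are at most $C\log p\le C\lambda$ steps. The terms $\delta^2y^2s$ sum to at most $C\delta^2K_1T^2\lambda\le C\lambda$. Therefore
$$\Pi(\mathcal U(t\rho\theta^\circ))\ge e^{-Cn\lambda}.$$

For an upper bound, take $\theta\in\mathcal U(t\rho\theta^\circ)$. By Lemma D.1, there is $O$ in a fixed net of size $C$ such that each block $l$ has at least $s/(4r)$ rows in $\rho\operatorname{Ball}(te_lO,\omega t)$. These rows are nonzero, so they equal the corresponding $\beta_j$. By (A.1), one of the $r$ balls has $\nu$-mass at most $m_r(t)$. Hence
$$\Pi(\mathcal U(t\rho\theta^\circ))\le C\,2^s\,m_r(t)^{s/(4r)}.$$
The two bounds give $m_r(t)\ge e^{-Cn\lambda/s}=e^{-C\Lambda/K_1}$. ∎

*Proof of Theorem 4.1.* If the conclusion fails, then (A.7) holds. For large $K_1$ we have $e^{-C\Lambda/K_1}\ge Le^{-c_L\Lambda}$. Lemmas A.2 and A.3 then contradict Lemma A.1. ∎

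## Appendix B: Proof of Theorem 4.2

Here and in Appendix C, $\lambda=\lambda_r(\theta^\star)$, and constants may depend on $r,a,b,\kappa$. Bounds involving the data hold with probability tending to one.

Let $U$ be an orthonormal basis for the column space of $\theta$. If $|S|<r$, let $U$ instead span an $r$-dimensional coordinate subspace containing that space. Put
$$Y=XX',\qquad Y_U=U'YU,\qquad \Gamma=U'\theta\theta'U,\qquad \Xi=I+\Gamma.$$
Up to a constant, the log-likelihood is
$$\ell(\theta)=\tfrac12\big(\operatorname{tr}Y_U-\operatorname{tr}(\Xi^{-1}Y_U)-n\log\det\Xi\big).\tag{B.1}$$
Let $\psi(y)=y-1-\log y$ and $\psi_+(y)=\psi(y\vee1)$. Traces of these functions denote sums over eigenvalues. Maximizing (B.1) over $\Xi\succeq I$ gives $\ell\le\frac n2\operatorname{tr}\psi_+(Y_U/n)$.

Let $U^\star$ correspond to $\theta^\star$, and put $Y_\star=Y_{U^\star}$. At $\hat\theta=U^\star(Y_\star/n-I)^{1/2}$, the log-likelihood equals $\hat\ell=\frac n2\operatorname{tr}\psi(Y_\star/n)\ge\ell(\theta^\star)$.

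*Step 1: dimension and likelihood.* The gradient of $\ell$ is $(\Sigma^{-1}Y-nI)\Sigma^{-1}\theta$, whose norm is at most $Cp^b\|\Sigma^{-1}\theta\|_{\rm F}\le Cp^b$. So $\ell\ge\hat\ell-1$ on the cube of half-side $p^{-b-2}$ about $\hat\theta$ within the true support.

Each of the three priors gives this cube mass at least $p^{-Cs}$. For (X), restrict $A$ to singular values in $[p^{b/2},2p^{b/2}]$. This event has probability at least $p^{-C}$, because the Haar density is $|\det A|^{-r}$. Thus $\int e^\ell d\Pi\ge e^{\hat\ell}p^{-Cs}$.

Also,
$$\mathbb E_{\theta^\star}\int_{|S|>C's}e^{\ell-\ell(\theta^\star)}d\Pi=\Pi(|S|>C's)\le2p^{-2C's}.$$
For large $C'$, the posterior therefore concentrates on
$$|S|\le C's,\qquad \ell\ge\hat\ell-C's\log p.\tag{B.2}$$

*Step 2: the subspace.* Write $Y=\theta^\star W'W\theta^{\star\prime}+nI+N$, where $N=\theta^\star W'E'+EW\theta^{\star\prime}+EE'-nI$. By Lemma D.3 and a union bound, every principal submatrix of $N$ of size $O(s)$ has norm at most
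$$C\big(\sqrt{n\lambda s\log p}+s\log p\big)\le Cn\lambda\epsilon_n.$$
Put $x=\|UU'-U^\star U^{\star\prime}\|_{\rm F}$. Choose the basis so that $U'U^\star$ is symmetric and positive semidefinite. Then $\|U-U^\star\|_{\rm F}\le x$ and $\|U'U^\star-I\|\le x^2$. On (B.2),
$$\operatorname{tr}(Y_U-Y_\star)\le n\lambda(-cx^2+C\epsilon_nx),\qquad \|Y_U-Y_\star\|\le Cn\lambda(x^2+\epsilon_nx).\tag{B.3}$$

The function $\chi(y)=y-\psi_+(y)$ is increasing and concave, with $\chi(0)=0$. For $y_0\asymp\lambda\to\infty$, it follows that
$$\chi(y_0)-\chi(y)\le|y-y_0|\,\chi(y_0)/y_0=o(1)|y-y_0|.$$
Weyl's inequality and (B.3) now give
$$\ell-\hat\ell\le\tfrac n2\operatorname{tr}\psi_+(Y_U/n)-\hat\ell\le n\lambda(-cx^2+C\epsilon_nx).\tag{B.4}$$
With (B.2), this forces $x\le C\epsilon_n$. In particular, all eigenvalues of $Y_U$ are of order $n\lambda$.

We can then rewrite (B.1) as $\ell=\frac n2\operatorname{tr}\psi(Y_U/n)-\frac n2\operatorname{tr}\psi(\Xi^{-1}Y_U/n)$. By (B.2) and (B.4), $\operatorname{tr}\psi(\Xi^{-1}Y_U/n)=o(\lambda)$. So the smallest eigenvalue of $\Xi$ diverges, and the posterior concentrates on $\Gamma\succeq I$.

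*Step 3: the conditional prior.* Given $S$ and the column space, with $k=|S|\ge r$, the prior density of $\Gamma$ is proportional to $h(\Gamma)\det\Gamma^{-(r+1)/2}$, where $h$ is as follows.

Under (N), $\Gamma$ is Wishart, and $h(\Gamma)=\det\Gamma^{k/2}\exp(-\operatorname{tr}\Gamma/(2p^b))$.

Under (X), write the selected rows of $\beta$ as $UT_0$, so that $\theta=UT_1$ with $T_1=T_0A$. The singular values of $T_0$ are those of a standard Gaussian $k\times r$ matrix, independently of the column space. By invariance of Haar measure, $h(T_1T_1')$ is the probability that $T_0^{-1}T_1$ has singular values in $[p^{-B},p^B]$. Those of $T_0$ lie in $[1/p,p]$ with probability at least $1/2$. Hence $h\le1$ everywhere, and $h\ge1/2$ on $I\preceq\Gamma\preceq p^bI$.

Under (L), polar coordinates show that $h$ is the indicator of $\{p^{-B}\le\sqrt\Gamma|U_j|\le p^B\text{ for all }j\in S\}$. Deleting a row with $|U_j|<p^{-B}$ changes $\ell$ by at most 1, by the gradient bound and $|\Sigma^{-1}\theta|\le1/|\theta|$. Comparing each support with the one obtained by this deletion, the posterior probability that such a row exists is at most
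$$e\max_k\frac{(k+1)\pi(k+1)}{\pi(k)}\le\frac ep.$$
Outside this event, $h=1$ on $1\le\Gamma\le p^b$.

*Step 4: the spectrum.* Put $m=n-k$ under (N), and $m=n$ otherwise. For small $c$ in part 1, we have $m\ge n/2$. On $\Gamma\succeq I$, the conditional posterior of $\Xi$ is the inverse Wishart law $IW(m,Y_U)$ reweighted by a function $f$, where
$$f=\begin{cases}\det(I+\Gamma^{-1})^{(r+1-k)/2}\,e^{-\operatorname{tr}\Gamma/(2p^b)}&\text{under (N)},\\[2pt] \det(I+\Gamma^{-1})^{(r+1)/2}\,h(\Gamma)&\text{under (L) and (X)}.\end{cases}$$
In every case $f\le C$. When all eigenvalues of $\Gamma$ are of order $\lambda$, we also have $f\ge ce^{-Cs/\lambda}$, and this event has inverse Wishart probability tending to one.

By Lemma D.3, for $y\le1$ the conditional posterior probability of $\{\Gamma\succeq I,\ \|\Xi-Y_U/m\|>y\lambda\}$ is therefore at most $C\exp(Cs/\lambda-cny^2)$. Thus
$$\|\Xi-Y_U/m\|=O_P\big(\lambda(\epsilon_n+n^{-1/2})\big).$$
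Replacing $m$ by $n$ costs $O(\lambda s/n)$ under (N), and nothing otherwise. Finally, $Y_\star/n=U^{\star\prime}\Sigma^\star U^\star+O_P(\lambda/\sqrt n)$. Combining these bounds with (B.3), $x\le C\epsilon_n$ and $\theta\theta'=U\Gamma U'$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4.4

We analyze a sweep as a thresholded subspace iteration, in the spirit of Ma (2013). Let $Q_W$ project onto the column space of $W$. By Lemma D.3, with probability tending to one, $W'W/n=I+o(1)$ and
$$\max_j|E_jQ_W|^2\le3\log p,\qquad \|E\|^2\lesssim n+p,\qquad \|E_J\|^2\lesssim n+|J|\log p\ \text{ for all }J.\tag{C.1}$$
The rest of the argument is deterministic on this event.

With $Z=\operatorname{diag}(z_j)$, call a state *$\zeta$-good* if
$$\|\Psi\|\le2\kappa\lambda,\qquad \sigma_r(\theta^{\star\prime}\bar\theta)\ge\lambda/2,\qquad \|Z^{1/2}E\|\le\zeta\sqrt{n\lambda}.$$
Since $p=o(n\lambda)$, we have $\|XX'/n-\theta^\star\theta^{\star\prime}\|=o(\lambda)$. So the initial state is $\zeta$-good for some $\zeta=o(1)$.

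*The scores.* Consider a sweep from any $\zeta$-good state with $\zeta=o(1)$. Then
$$X'\bar\theta=W\theta^{\star\prime}\bar\theta+E'\bar\theta,\qquad \|E'\bar\theta\|\le\|Z^{1/2}E\|\,\|\Psi\|^{1/2}\lesssim\zeta\lambda\sqrt n.$$
As $\Psi\succeq\bar\theta'\bar\theta$, the eigenvalues of $\Psi$ are of order $\lambda$. Hence those of $H$ are of order $n$. The new means are $\mu=XR/\sqrt n$, where $R=\Omega\widetilde MH^{1/2}$ satisfies
$$R'R=I+O(1/\lambda+1/n),\qquad \|(I-Q_W)R\|\lesssim\zeta.\tag{C.2}$$
The new covariance satisfies $M\preceq I/n$, and
$$\tfrac12|X_jR|^2-C\log p\le\operatorname{logit}z_j\le\big(\tfrac12+o(1)\big)|X_jR|^2-3\log p.\tag{C.3}$$

*Inactive rows.* Let $k$ be the number of inactive rows with $|E_j(I-Q_W)R|^2>(\log p)/25$. By (C.1) and (C.2), $k\log p\lesssim\zeta^2(n+k\log p)$, so $k=o(s)$. Every other inactive row has $|X_jR|^2\le3.8\log p$, and hence $z_j\le1/p$. Therefore $\sum_jz_j\le2s$.

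The vector $z$ is thus a convex combination of indicators of sets of size at most $2s$. By (C.1) and $s\ge n$,
$$\|Z^{1/2}E\|^2\lesssim s\log p=n\lambda\epsilon_n^2.\tag{C.4}$$

*The new state.* For active rows, (C.3) gives $(1-z_j)|X_jR|^2\lesssim\log p$. With (C.1) and (C.4), this yields
$$\bar\theta=\theta^\star W'R/\sqrt n+O(\epsilon_n\sqrt\lambda)$$
in spectral norm. By (C.2), $W'RR'W/n=W'W/n+O(\zeta^2+1/\lambda+1/n)$. Since $1/\lambda\le\epsilon_n^2$,
$$d(\bar\theta,\theta^\star)\lesssim\epsilon_n+\zeta^2+1/n+\|W'W/n-I\|.\tag{C.5}$$
These bounds also give $\sigma_r(\theta^{\star\prime}\bar\theta)\ge(1-o(1))\lambda$ and
$$\|\Psi\|\le\|Z^{1/2}X\|^2\|R\|^2/n+2s/n\le(1+o(1))\kappa\lambda.$$
So the new state is $C\epsilon_n$-good, with $C$ independent of the sweep. From the second sweep on, (C.5) holds with $\zeta=C\epsilon_n$. Since $\|W'W/n-I\|=O_P(n^{-1/2})$, the theorem follows. ∎

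## Appendix D: Auxiliary lemmas

**Lemma D.1** (Tu et al., 2016, Lemma 5.4). *For $p\times r$ matrices $\theta,\theta^\star$ with $\lambda_r(\theta^\star)>0$, the minimum over orthogonal $O$ satisfies*
$$\min_O\|\theta O-\theta^\star\|_{\rm F}^2\le\frac{\|\theta\theta'-\theta^\star\theta^{\star\prime}\|_{\rm F}^2}{2(\sqrt2-1)\lambda_r(\theta^\star)}\le4r\,d(\theta,\theta^\star)^2\lambda_r(\theta^\star).$$

The next lemma is a version of the standard prior mass argument for posterior lower bounds; see Castillo (2008).

**Lemma D.2.** *If $\mathbb E_{\theta^\star}\Pi(\mathcal U\mid X)\ge1/2$ and $KL(P_{\theta^\star},P_\theta)\le K$ for all $\theta\in\mathcal C$, then $\Pi(\mathcal U)\ge\frac14e^{-2K}\Pi(\mathcal C)$.*

*Proof.* Assume $\Pi(\mathcal C)>0$. Let $P=\int P_\theta\,d\Pi(\theta\mid\mathcal C)$ and $y=\mathbb E_P\Pi(\mathcal U\mid X)$. The measure $\Pi(\mathcal C)P$ is at most the prior predictive law, so $y\le\Pi(\mathcal U)/\Pi(\mathcal C)$. Convexity and data processing give $K\ge KL(P_{\theta^\star},P)\ge\frac12\log(1/y)-\log2$. ∎

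**Lemma D.3** (Davidson and Szarek, 2001). *Let $Z$ be a standard Gaussian $k\times m$ matrix. A 1-Lipschitz function of $Z$ exceeds its mean by $y$ with probability at most $e^{-y^2/2}$, and $\mathbb E\|Z\|\le\sqrt k+\sqrt m$. With probability at least $1-2e^{-y^2/2}$, all eigenvalues of $(ZZ')^{1/2}$ lie within $\sqrt k+y$ of $\sqrt m$.*
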